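# An oracle inequality for Cholesky-based covariance estimation with minimal penalties and adversarial outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** ChoSelect estimates a Gaussian precision matrix by selecting the zero pattern of its Cholesky factor. Verzelen proved an oracle inequality for its Kullback risk, for collections of moderate complexity and up to a remainder that depends on the target. We remove the remainder and lower the penalty to its exact threshold. An explicit correction of the variances also removes the complexity assumption. The inequality extends to samples in which an adversary has replaced $o$ of the $n$ observations, for any proportion bounded away from one half. The additional cost is of order $(o/n)^2$, whatever the dimension and the spectrum, and this order is optimal. We deduce the minimax rates for banded and sparse Cholesky factors, without two conditions that were conjectured to be unnecessary.

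**AMS 2000 subject classifications:** Primary 62H12; secondary 62F35, 62J05.

**Keywords and phrases:** Cholesky decomposition, oracle inequality, minimal penalty, adversarial contamination, minimax rate of estimation.

## 1. Introduction

Consider $n$ observations of a centered Gaussian vector of size $p$ with precision matrix $\Omega=T^*S^{-1}T$, where $T$ is unit lower triangular and $S$ is diagonal. A model $m=(m_1,\dots,m_p)$ specifies which entries of each row of $T$ may be non-zero. The procedure ChoSelect of Verzelen [14] chooses a model in a collection $\mathcal M$ by penalized likelihood. Below, boldface numbers point to [14].

Theorem **4.4**, whose proof is completed in the appendix [15], bounds the Kullback risk of ChoSelect by
$$L_{K,\eta}\inf_{m\in\mathcal M}\Big[\mathcal K(\Omega;\Omega_m)+pen(m)+\frac pn\Big]+\tau_n,\qquad \tau_n=L_{K,\eta}\,n^{5/2}[p+\mathcal K(\Omega;I_p)]e^{-nL'_{K,\eta}} .$$
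Suppose that a row has $e^\Delta$ candidate supports of size $d$. The theorem requires their penalty to be at least $K>1$ times $(\sqrt d+\sqrt{2\Delta})^2/(n-d)$. It also requires this last quantity to be at most some $\eta<\eta(K)\le1$, which is Assumption $(\mathbb H_{K,\eta})$, and $n\ge n_0(K)$. The remainder $\tau_n$ is unbounded even when $T$ has a single non-zero entry below the diagonal.

Our main result, Theorem 4.1, improves this in three ways.

1. For ChoSelect itself, $\tau_n$ and $n_0(K)$ disappear, and a smaller penalty suffices. The new threshold cannot be lowered by any constant factor.
2. After a correction of the variances, no condition on $\Delta$ is needed. The correction vanishes under $(\mathbb H_{K,\eta})$.
3. The inequality survives the replacement of $o$ observations by arbitrary vectors, with an additional term $(o/n)^2$ that contains no factor $p$. When $p\ge n$, a fixed proportion of outliers below one half thus leaves the order of the bound unchanged.

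Minimal penalties were introduced by Birgé and Massart [3]. Baraud, Giraud and Huet [1] treat fixed design regression with unknown variance. Their penalties are built from $\chi^2$ and Fisher deviations, and they prove minimality for two orders of complexity. Our threshold is a finite sample counterpart of the one in their Theorem 1. For Gaussian designs, [16] identifies the minimal penalty of nested collections, and [17] shows that the quadratic prediction risk grows exponentially once the complexity exceeds $n$.

Robust covariance estimation has been studied in operator norm by Chen, Gao and Ren [5], and in Frobenius norm over star-shaped sets by Ozminkowski, Jiang and Neykov [13]. These losses do not control the Kullback loss without spectral assumptions. For Bayesian networks with a known graph, Cheng et al. [7] prove robust total variation bounds in the discrete case, and Bhattacharyya et al. [2] examine contamination numerically in the Gaussian case. Minimum distance estimators [18, 8, 10] also give total variation bounds, but those become trivial when $p\ge n$.

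Two ingredients of our procedure are borrowed. Looking for a subsample that is stable under taking subsets is an idea of Charikar, Steinhardt and Valiant [4, Sect. 8]. Our last step uses the estimator of Yatracos [18]. Stability arguments usually rely on a triangle inequality, which the Kullback divergence lacks. We therefore measure stability with the penalized criterion, and bound the loss of its approximate minimizers.

Sections 2 and 3 contain the notations and the procedure. The oracle inequality is stated in Section 4 and the minimax rates in Section 5. Section 6 is a short discussion, and the proofs occupy Sections 7 and 8.

## 2. Preliminaries

### 2.1. Conditional regressions

Let $X\sim\mathcal N(0,\Omega^{-1})$. Write $-t_i$ for the first $i-1$ entries of the $i$-th row of $T$, and $s_i=S[i,i]$. Then $X_i=X_{<i}t_i+\epsilon_i$, where $\epsilon_i\sim\mathcal N(0,s_i)$ is independent of $X_{<i}$. Set
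$$l_i(t,t')=\mathbb E[(X_{<i}(t-t'))^2],\qquad f(x)=x-1-\log x .$$
The chain rule, followed by a minimization in $s_i'$, gives
$$2\mathcal K(\Omega;\Omega')=\sum_{i=1}^p\Big[f\Big(\frac{s_i}{s_i'}\Big)+\frac{l_i(t_i,t_i')}{s_i'}\Big]\ \ge\ \sum_{i=1}^p\log\Big(1+\frac{l_i(t_i,t_i')}{s_i}\Big).\tag{1}$$

For a model $m$, with $m_i\subset\{1,\dots,i-1\}$, let $\mathcal T_m$ be the set of factors $T'$ such that each $t_i'$ is supported by $m_i$. Let $t_{i,m_i}$ minimize $l_i(t_i,\cdot)$ under this constraint. The best approximation $\Omega_m$ of $\Omega$ in the model satisfies
$$2\mathcal K(\Omega;\Omega_m)=\sum_i\log\big(1+l_i(t_i,t_{i,m_i})/s_i\big).$$

### 2.2. Notations

The $n\times p$ matrix $\mathbf X$ contains $n$ independent copies of $X$. We observe an *$o$-corruption* $\mathbf Y$ of $\mathbf X$, that is, a matrix that differs from $\mathbf X$ in at most $o$ rows. These rows and their values may depend on $\mathbf X$, on $\Omega$ and on further randomness.

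For $I\subset\{1,\dots,n\}$, put $\|z\|_I^2=|I|^{-1}\sum_{j\in I}z_j^2$. We use the function $\psi(x)=x^2\wedge|x|$, which satisfies
$$\psi(x_1+\dots+x_k)\le k^2\sum_j\psi(x_j).$$
The letters $L,L'$ denote positive constants that may change at each occurrence. Letter subscripts indicate what they depend on.

## 3. Description of the procedure

Fix an upper bound $q\ge0$ on the number of outliers, and set $N=n-2q$. Let $\mathcal M_i$ be a collection of subsets of $\{1,\dots,i-1\}$ of size less than $N$. Let $\mathcal M$ be any non-empty subset of $\mathcal M_1\times\dots\times\mathcal M_p$. Choose weights $\Delta_i\ge0$ such that
$$\sum_{m_i\in\mathcal M_i,\ |m_i|=d}e^{-\Delta_i(m_i)}\le1\qquad\text{for all } i \text{ and } d.\tag{2}$$
This covers the complexity weights of Theorem **4.4** and the prior weights of Proposition **4.5**.

### 3.1. Penalty and variance correction

For $0\le d<N$, let $v_d=-\log(1-d/N)$ and
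$$\phi_d(v)=\frac d2\log\frac{d}{N(1-e^{-v})}+\frac{N-d}2(v-v_d),\qquad v\ge v_d,$$
with $\phi_0(v)=Nv/2$. This function increases from $0$ to infinity. We define $u(d,\Delta)=\phi_d^{-1}(\Delta)$. It is checked in Section 7.4 that
$$\frac dN+\frac{2\Delta}{N-d}\ \le\ u(d,\Delta)\ \le\ \frac{(\sqrt d+\sqrt{2\Delta})^2}{N-d}.\tag{3}$$
Penalties have the form $pen(m)=\sum_ipen_i(m_i)$. The variance correction is
$$b_i(m_i)=\Big(\frac{2\Delta_i(m_i)}{N-|m_i|}-1\Big)_+ .$$

### 3.2. Selection of a subsample

For $m\in\mathcal M$ and $T'\in\mathcal T_m$, define
$$\sigma_{i,I}(T')=\|\mathbf Y_i-\mathbf Y_{<i}t_i'\|_I^2,\qquad \mathrm{Crit}_I(m,T')=\sum_i\log\sigma_{i,I}(T')+pen(m).$$
This is the ChoSelect criterion computed on the subsample $I$.

**Algorithm 3.1.** *Computation of $\widetilde\Omega$.*

1. For each $J$ of size $n-q$, compute a minimizer $(\widehat m_J,\widehat T_J)$ of $\mathrm{Crit}_J$.
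2. Choose a set $\widehat J$ that minimizes the instability
$$\mathrm{Inst}(J)=\max_{I\subset J,\ |I|=N}\Big\{\mathrm{Crit}_I(\widehat m_J,\widehat T_J)-\min\mathrm{Crit}_I+\sum_i\psi\Big(\log\frac{\sigma_{i,I}(\widehat T_J)}{\sigma_{i,J}(\widehat T_J)}\Big)\Big\}.$$
We set $\mathrm{Inst}(J)=\infty$ if this expression involves $\log 0$.
3. Put $(\widehat m,\widetilde T)=(\widehat m_{\widehat J},\widehat T_{\widehat J})$, $\ \widetilde s_i=e^{b_i(\widehat m_i)}\sigma_{i,\widehat J}(\widetilde T)$, and $\widetilde\Omega=\widetilde T^*\widetilde S^{-1}\widetilde T$.

When $q=0$, the second step is void. If moreover the $b_i$ vanish, $\widetilde\Omega$ is exactly ChoSelect.

### 3.3. A refinement for small risks

This step only matters when $p<n$. Let $\Theta$ be the countable set of triples $\theta=(m,T',S')$ with $m\in\mathcal M$, $T'\in\mathcal T_m$ and rational entries, and let $P_\theta$ be the corresponding Gaussian distribution. Write $\mathcal A(\theta,\theta')$ for the set where the density of $P_\theta$ exceeds that of $P_{\theta'}$. Let $P_{\mathbf Y}$ be the empirical distribution of the rows of $\mathbf Y$. Define
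$$D(m)=p+\sum_i[|m_i|+\Delta_i(m_i)],\qquad \beta(m)=C_1\sqrt{D(m)/n},$$
$$H(\theta)=\beta(m)+\sup_{\theta'\in\Theta}\big\{|(P_\theta-P_{\mathbf Y})(\mathcal A(\theta,\theta'))|-\beta(m')\big\},$$
where $m'$ is the model of $\theta'$. Take $\check\theta$ such that $H(\check\theta)\le\inf H+1/n$, and let $\check\Omega$ be its precision matrix. Finally, set
$$\overline\Omega=\check\Omega\ \text{ if }\ \mathcal K(\widetilde\Omega;\check\Omega)\le C_2,\qquad \overline\Omega=\widetilde\Omega\ \text{ otherwise.}$$
The constants are fixed in Section 7.3. The first is universal, and the second depends only on the numbers $K$ and $\delta$ below. Both $\widetilde\Omega$ and $\overline\Omega$ belong to a model of $\mathcal M$.

## 4. Risk analysis

### 4.1. Main result

**Assumption $(\mathbb H_\delta)$:** for every $i$ and every $m_i\in\mathcal M_i$, $\ |m_i|+2q\le n-(\delta n\vee3)$.

Set
$$\mathcal R(\Omega)=\min_{m\in\mathcal M}[\mathcal K(\Omega;\Omega_m)+pen(m)]+\frac pn,\qquad \omega=\frac{2q}n\log\frac{en}{2q}\in[0,1],$$
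with $\omega=0$ when $q=0$.

**Theorem 4.1.** *Let $K>1$ and $0<\delta<1$. Assume (2), $(\mathbb H_\delta)$ and*
$$pen_i(m_i)\ge K\,u(|m_i|,\Delta_i(m_i))\qquad\text{for all } i \text{ and } m_i\in\mathcal M_i .\tag{4}$$
*For every positive definite $\Omega$, every $o\le q$ and every $o$-corruption,*
$$\mathbb E[\mathcal K(\Omega;\widetilde\Omega)]\le L_{K,\delta}\,[\mathcal R(\Omega)+\omega],\tag{5}$$
$$\mathbb E[\mathcal K(\Omega;\overline\Omega)]\le L_{K,\delta}\,[\mathcal R(\Omega)+(o/n)^2].\tag{6}$$
*Moreover, for $0\le x\le n$, with probability at least $1-3e^{-x}$ the two losses satisfy these bounds with $x/n$ added inside the brackets.*

**Remark 4.1.** Take $q=0$ and $n\ge4$. Under $(\mathbb H_{K,\eta})$, Assumption $(\mathbb H_{1/2})$ holds and all the $b_i$ vanish. By (3), every penalty allowed in Theorem **4.4** or Proposition **4.5** satisfies (4). Hence (5) contains both results, for the same estimator and with $\tau_n=0$.

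**Remark 4.2.** Condition (4) is strictly weaker than the earlier one. For fixed $d\ge1$ and $\Delta$, the ratio $Nu(d,\Delta)/d$ converges to the root $y\ge1$ of $f(y)=2\Delta/d$. When $\Delta=d$, this is about $4.51$, against $(1+\sqrt2)^2\approx5.83$.

**Remark 4.3.** With equality in (4), we have $pen_i(m_i)\le L_{K,\delta}[|m_i|+\Delta_i(m_i)]/n$ for any admissible $q$. The estimator $\overline\Omega$ does not use $o$, and outliers do not affect the order of (6) as long as $o\le\sqrt{np}$.

**Remark 4.4.** It matters that one subsample serves all the regressions. Suppose that $\Omega=I_p$ and that $o$ observations are sent to infinity. Estimating each scale by a median of absolute values then creates a bias of order $o/n$ in every coordinate, hence a loss of order at least $p(o/n)^2$.

### 4.2. Sharpness of the assumptions

The first proposition shows that $u$ is the minimal penalty for all sizes and complexities.

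**Proposition 4.2.** *Let $q=0$, $0<K<1$, $1\le d\le n-(\delta n\vee3)$, $\Delta\ge0$ and $p\ge2de^\Delta$. There is a collection satisfying (2), made of the empty set with weight $0$ and of sets of size $d$ with weight $\Delta$, for which the penalty $Ku$ gives*
$$\mathcal R(I_p)=\frac pn\qquad\text{and}\qquad\mathbb E[\mathcal K(I_p;\widetilde\Omega)]\ge L_{K,\delta}\,[(d+\Delta)\wedge n]\,\frac pn .$$

Next, the variance correction cannot be omitted. Let $\mathcal U_1[k,p]$ be the set of precision matrices for which every $t_i$ has at most $k$ non-zero entries.

**Proposition 4.3.** *Let $n\ge4$ and $\log p\ge L'n$, with $L'$ large enough. Run ChoSelect on $\mathbf X$, without correction, over all supports of size at most one and with any penalty that depends only on the size. Its maximal risk over $\mathcal U_1[1,p]$ is at least $Lp^{1+2/(n-1)}$.*

With the correction, (5) gives the rate $p\log(p)/n$ in this situation.

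Finally, write $\mathfrak M_o(\mathcal U)$ for the minimax Kullback risk, the supremum being taken over $\Omega\in\mathcal U$ and over $o$-corruptions.

**Proposition 4.4.** *Let $o\le n$. If $\mathcal U$ contains the positive diagonal matrices, then $\mathfrak M_o(\mathcal U)\ge L[p/n+(o/n)^2]$. If $1\le k<p$ and $k+2o>n$, then $\mathfrak M_o(\mathcal U_1[k,p])=\infty$.*

Thus the last term of (6) is optimal, and $(\mathbb H_\delta)$ is necessary up to its margin $\delta n\vee3$.

## 5. Minimax rates

In this section, $d$ is an integer such that $d+2q\le n-(\delta n\vee3)$. We use product collections and take equality in (4).

### 5.1. Adaptive banding

Let $\mathcal M_i$ consist of the sets $\{i-k,\dots,i-1\}$ with $0\le k\le d\wedge(i-1)$, and let $\Delta_i=0$. Given integers $0\le k_i\le i-1$, let $\mathcal U_{\rm ord}[k_1,\dots,k_p]$ be the set of $\Omega$ such that $T[i,j]=0$ for $j<i-k_i$. Its subset $\mathcal U_{\rm ord}[k_1,\dots,k_p,r]$ is obtained by requiring all entries below the diagonal of $T$ to lie in $\{0,r\}$.

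**Proposition 5.1.** *For all $n$, all such $k_i$, all $r>0$ and $o\le n$,*
$$\mathfrak M_o(\mathcal U_{\rm ord}[k_1,\dots,k_p,r])\ge L\Big[\frac{p+\sum_ik_i}n+\Big(\frac on\Big)^2\Big].$$
*If $\max_i k_i\le d$ and $o\le q$, then $\overline\Omega$ attains this rate over $\mathcal U_{\rm ord}[k_1,\dots,k_p]$, up to a factor $L_{K,\delta}$.*

In particular, Proposition 3.5 of [15] holds without the condition $\max_i k_i\le\sqrt n$, as conjectured there.

### 5.2. Complete graph selection

Let $\mathcal M_i$ contain all supports of size at most $d$, with $\Delta_i(m_i)=\log\binom{i-1}{|m_i|}$.

**Proposition 5.2.** *For all $n$, all $1\le k<p$ and $o\le n$,*
$$\mathfrak M_o(\mathcal U_1[k,p])\ge L\Big[\frac{pk\log(ep/k)}n+\Big(\frac on\Big)^2\Big].$$
*If $k\le d$ and $o\le q$, then $\overline\Omega$ attains this rate over $\mathcal U_1[k,p]$, up to a factor $L_{K,\delta}$.*

For $o=0$, this rate was obtained in [14, 15] under a bound on $\mathcal K(\Omega;I_p)$ and under the condition $n\ge Lk^2\log(ep/k)$, which [15] expected to be technical. Neither is needed over $\mathcal U_1[k,p]$. The rate stays the same when $k\log(ep/k)$ is much larger than $n$.

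## 6. Discussion

We have not optimized $L_{K,\delta}$, and we do not claim a leading constant of one. As in [14], the ordering of the variables is given. For $q=0$, the estimator $\widetilde\Omega$ costs as much as ChoSelect. For $q>0$, Algorithm 3.1 visits up to $3^n$ pairs of subsamples, and the refinement is not computationally efficient either. We do not know whether (6) can be reached in polynomial time for banding.

## 7. Proof of the risk upper bounds

In this section, $L$ may depend on $K$ and $\delta$. Null sets are ignored.

### 7.1. Main lemmas

Let $\mathcal I$ be the family of subsets of $\{1,\dots,n\}$ of size $N$ or $n-q$. Then
$$|\mathcal I|\le\sum_{j\le2q}\binom nj\le e^{n\omega}.$$
Let $m^*$ achieve the minimum in $\mathcal R(\Omega)$. All quantities in this subsection are computed from the uncorrupted matrix $\mathbf X$.

We fix $i$ and often drop it from the notations. Write $\mu=X_{<i}t$, $u(m)=u(|m|,\Delta(m))$ and $K'=(K+1)/2$. By (3), $0\le b(m)\le pen(m)$. Let $\Pi^\perp_{m,I}$ be the projector of $\mathbb R^I$ onto the orthogonal complement of the columns $\mathbf X_j$, $j\in m$, restricted to $I$. For $I\in\mathcal I$, define
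$$w_I=\frac{\|\boldsymbol\epsilon\|_I^2}{s},\qquad V_{m,I}=\max_{\kappa\in\{-1,1/2,1\}}\log\frac{\|\boldsymbol\epsilon\|_I^2}{\|\Pi^\perp_{m,I}(\boldsymbol\epsilon+\kappa\boldsymbol\mu)\|_I^2},$$
$$\zeta_I=\psi(\log w_I)+\max_{m\in\mathcal M_i}\big(V_{m,I}-K'u(m)\big)_+ .$$

A *candidate* is a pair $(m,t')$, where $m\in\mathcal M_i$ and $t'$ is supported by $m$. To a candidate we attach $\mathbf h=\mathbf X_{<i}(t-t')$ and
$$\sigma_I=\|\boldsymbol\epsilon+\mathbf h\|_I^2,\qquad\rho_I=\frac{\|\mathbf h\|_I^2}{\|\boldsymbol\epsilon\|_I^2},\qquad G_I=\log\frac{\sigma_I}{\|\boldsymbol\epsilon\|_I^2}+pen(m)+2\zeta_I .$$
Thus $G_I$ is the criterion of the row, shifted by a quantity that does not depend on the candidate. The first lemma is deterministic.

**Lemma 7.1.** *For every candidate and every $I\in\mathcal I$,*
$$L^{-1}G_I\le pen(m)+\log(1+\rho_I)+\zeta_I\le LG_I,\qquad\psi(\log(\sigma_I/s))\le LG_I .$$

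The second lemma shows that the choice of the subsample is paid for once, and not once per regression.

**Lemma 7.2.** *The variable $\Xi=\max_{I\in\mathcal I}\sum_i\zeta_{i,I}$ satisfies, for all $x\ge0$,*
$$\mathbb P\big[\Xi>L(\omega+(p+x)/n)\big]\le e^{-x}.$$

It remains to compare empirical and integrated norms. Let $U_i$ be the smallest number such that, for all $I\in\mathcal I$ and all candidates,
$$s+l(t,t')\le U_ie^{b(m)}\sigma_I,\qquad l(t,t')\le U_ie^{b(m)}\|\mathbf h\|_I^2,\tag{7}$$
and such that the particular candidate $(m_i^*,t_{i,m_i^*})$ satisfies $\rho_I\le U_i\,l(t,t_{i,m_i^*})/s$ for all $I\in\mathcal I$.

**Lemma 7.3.** *There is $A\ge1$, depending only on $\delta$, such that $R_i=U_i\mathbf 1_{U_i>A}$ satisfies $\mathbb E[R_i]\le e^{-2n}$.*

The three lemmas are proved in Section 7.4.

### 7.2. Proof of Theorem 4.1 for $\widetilde\Omega$

Set
$$B=\mathcal R(\Omega)+\Xi+\sum_iR_i .$$
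We show that $\mathcal K(\Omega;\widetilde\Omega)\le LB$, simultaneously for all $q$-corruptions. Call a subsample *clean* if $\mathbf Y$ and $\mathbf X$ agree on it. On a clean $I$, the difference between $\mathrm{Crit}_I$ and $\sum_iG_{i,I}$ does not depend on $(m,T')$.

**Step 1: the oracle has a small criterion.** Put $a_i=l_i(t_i,t_{i,m_i^*})/s_i$. Distinguishing whether $U_i\le A$ or not, we get
$$\log(1+U_ia_i)\le A\log(1+a_i)+R_i .$$
Apply Lemma 7.1 to the candidates $(m_i^*,t_{i,m_i^*})$ and sum over $i$. This gives
$$\min_{m\in\mathcal M,\ T'\in\mathcal T_m}\sum_iG_{i,I}\le LB\qquad\text{for all } I\in\mathcal I.\tag{8}$$

**Step 2: clean subsamples are stable.** Let $I\subset J$ have sizes $N$ and $n-q$. Since $N\ge\delta n$,
$$\|\cdot\|_I^2\le\delta^{-1}\|\cdot\|_J^2.\tag{9}$$
Every candidate therefore satisfies $\rho_I\le\delta^{-1}(w_J/w_I)\rho_J$. Considering $x\le1$ and $x>1$ separately, one checks that
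$$\log(1+e^x\rho)\le e\log(1+\rho)+\psi(x)\qquad(x\in\mathbb R,\ \rho\ge0).$$
It follows that $\log(1+\rho_I)\le L[\log(1+\rho_J)+\zeta_I+\zeta_J]$. Lemma 7.1 then yields
$$G_I\le L(G_J+\zeta_I),\qquad\psi\Big(\log\frac{\sigma_I}{\sigma_J}\Big)\le L(G_I+G_J).$$

Suppose that $J$ is clean, and apply these bounds to the rows of $(\widehat m_J,\widehat T_J)$. By (8), this pair satisfies $\sum_iG_{i,J}\le LB$. Since $G_{i,I}\ge0$ for all candidates, its excess criterion on $I$ is at most $\sum_iG_{i,I}$. Hence $\mathrm{Inst}(J)\le LB$. A clean $J$ exists, so that
$$\mathrm{Inst}(\widehat J)\le LB.\tag{10}$$

**Step 3: stability controls the loss.** The set $\widehat J$ contains a clean set $I$ of size $N$. Evaluate $G_{i,I}$ at $(\widehat m_i,\widetilde t_i)$, and put
$$z_i=\log\frac{\sigma_{i,I}(\widetilde T)}{\sigma_{i,\widehat J}(\widetilde T)},\qquad E_i=G_{i,I}+\psi(z_i).$$
By (8) and (10), $\sum_iE_i\le LB$. Write $l_i=l_i(t_i,\widetilde t_i)$ and $b_i=b_i(\widehat m_i)$. In view of (1), it suffices to prove that
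$$\mathcal K_i:=f(s_i/\widetilde s_i)+l_i/\widetilde s_i\le L(E_i+R_i).\tag{11}$$

We have $\log(\widetilde s_i/s_i)=b_i-z_i+\log(\sigma_{i,I}(\widetilde T)/s_i)$. Since $b_i\le pen_i(\widehat m_i)$, Lemma 7.1 gives
$$\psi(\log(\widetilde s_i/s_i))\le LE_i.\tag{12}$$
By (7) and (9), $(s_i+l_i)/\widetilde s_i\le U_ie^{z_i}\le U_i/\delta$. As $x-1\le\psi(x)$, we obtain
$$\mathcal K_i=\log\frac{\widetilde s_i}{s_i}-1+\frac{s_i+l_i}{\widetilde s_i}\le LE_i+\frac{U_i}\delta .$$
This proves (11) when $U_i>A$ or $E_i\ge1$.

Assume now that $U_i\le A$ and $E_i<1$. Lemma 7.1 and (12) show that $b_i$, $|\log w_{i,I}|$ and $|\log(\widetilde s_i/s_i)|$ are at most $L$. They also give $\rho_{i,I}\le LE_i$ and $f(s_i/\widetilde s_i)\le LE_i$. The second inequality in (7) yields
$$l_i/\widetilde s_i\le Ae^{b_i}\rho_{i,I}\,w_{i,I}\,s_i/\widetilde s_i\le LE_i ,$$
and (11) follows.

**Conclusion.** Let $W=\mathcal R(\Omega)+(\Xi-L\omega)_++\sum_iR_i$, where $L$ is the constant of Lemma 7.2. We have proved that, for some $C_0\ge1$ depending on $K$ and $\delta$,
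$$\mathcal K(\Omega;\widetilde\Omega)\le C_0(W+\omega).\tag{13}$$
By Lemma 7.3 and Markov's inequality, $\mathbb P[\sum_iR_i>p/n]\le ne^{-2n}\le e^{-n}$. Lemmas 7.2 and 7.3 therefore imply
$$\mathbb E[W]\le L\mathcal R(\Omega),\qquad\mathbb P\big[W>L(\mathcal R(\Omega)+x/n)\big]\le2e^{-x}\quad(0\le x\le n).\tag{14}$$
This proves (5) and the deviation bound for $\widetilde\Omega$. □

### 7.3. Proof of Theorem 4.1 for $\overline\Omega$

Let $P$ be the distribution of $X$. Let $Z=d_{TV}(P,P_{\check\theta})$, where $d_{TV}$ is the total variation distance.

**Step 1: control of $Z$.** Fix two models $m$ and $m'$. The corresponding sets $\mathcal A(\theta,\theta')$ have the form $\{x:\|Mx\|^2-\|M'x\|^2<c\}$, with at most $2[D(m)+D(m')]$ free parameters.

A class defined by one polynomial inequality of bounded degree with $k$ real parameters has VC dimension at most a universal constant times $k$ [11, Th. 2.2]. Over a class of VC dimension $V$, the expectation of $\sup|P_{\mathbf X}-P|$ is at most a universal constant times $\sqrt{V/n}$. This supremum exceeds its expectation by $\sqrt{y/(2n)}$ with probability at most $e^{-y}$ [8, Ch. 2–4].

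Take $y=D(m)+D(m')+x$. By (2), $\sum_me^{-D(m)}\le(e-1)^{-p}\le1$. For a large enough universal $C_1$, a union bound thus provides a variable $\xi\ge0$ such that $\mathbb P[\xi^2>x/(2n)]\le e^{-x}$ for all $x\ge0$, and
$$|(P_{\mathbf Y}-P)(\mathcal A(\theta,\theta'))|\le\beta(m)+\beta(m')+\xi+o/n\qquad\text{for all }\theta,\theta'.$$
In particular, $H(\theta)\le d_{TV}(P,P_\theta)+2\beta(m)+\xi+o/n$. Evaluating the measures on $\mathcal A(\check\theta,\theta)$, we also get
$$d_{TV}(P_{\check\theta},P_\theta)\le H(\check\theta)+2\beta(m)+\xi+o/n+d_{TV}(P,P_\theta).$$
Hence, for every $\theta$,
$$Z\le3d_{TV}(P,P_\theta)+4\beta(m)+2\xi+(2o+1)/n .$$
By (3), $D(m)/n\le p/n+pen(m)$. Let $\theta$ approach $\Omega_{m^*}$ within the model $m^*$. Pinsker's inequality gives
$$Z^2\le L[\mathcal R(\Omega)+\xi^2+(o/n)^2].\tag{15}$$

**Step 2: three facts on Gaussian divergences.** If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $\Omega'\Omega^{-1}$, then $2\mathcal K(\Omega;\Omega')=\sum_jf(\lambda_j)$.

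(a) The total variation distance between the two distributions is at least $10^{-2}\min\{1,(\sum_j(\lambda_j-1)^2)^{1/2}\}$ [9, Th. 1.1]. Moreover, $f(\lambda)\le(\lambda-1)^2$ for $\lambda\ge1/2$. Thus $Z\le1/200$ implies $\mathcal K(\Omega;\check\Omega)\le10^4Z^2\le1$.

(b) If $\mathcal K(\Omega;\Omega')\le2C_0$, then $\mathcal K(\Omega';\Omega)\le L$. Indeed, the $\lambda_j$ then lie in a fixed compact subset of $(0,\infty)$, on which $f(1/\lambda)\le Lf(\lambda)$.

(c) For all positive definite matrices,
$$\mathcal K(\Omega;\Omega'')\le L[1+\mathcal K(\Omega;\Omega')][1+\mathcal K(\Omega';\Omega'')].$$
To see this, reduce to $\Omega'=I_p$ by a linear change of variables. Then
$$\mathcal K(\Omega;\Omega'')=\mathcal K(\Omega;I_p)+\mathcal K(I_p;\Omega'')+\tfrac12\,tr[(\Omega^{-1}-I_p)(\Omega''-I_p)].$$
Since $(\lambda-1)^2\le L[f(\lambda)+f(\lambda)^2]$, the two factors in the trace have Frobenius norms at most $L[1+\mathcal K(\Omega;I_p)]$ and $L[1+\mathcal K(I_p;\Omega'')]$. The Cauchy–Schwarz inequality gives (c).

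**Step 3: combination.** Write $\widetilde{\mathcal K}=\mathcal K(\Omega;\widetilde\Omega)$. On the event $\{Z\le1/200,\ \widetilde{\mathcal K}\le2C_0\}$, facts (a)–(c) bound $\mathcal K(\widetilde\Omega;\check\Omega)$ by a constant, which we take as $C_2$. On this event, $\overline\Omega=\check\Omega$ and the loss is at most $10^4Z^2$.

In all cases, (c) and the definition of $\overline\Omega$ give $\mathcal K(\Omega;\overline\Omega)\le L(1+\widetilde{\mathcal K})$. If $\widetilde{\mathcal K}\le2C_0$ and $Z>1/200$, this is at most $LZ^2$. If $\widetilde{\mathcal K}>2C_0$, then (13) and $\omega\le1$ force $W>1$, so that $1+\widetilde{\mathcal K}\le LW$. Altogether,
$$\mathcal K(\Omega;\overline\Omega)\le L(Z^2+W).$$
The bound (6) and its deviation version follow from (14) and (15). □

### 7.4. Technical lemmas

*Proof of (3).* The case $d=0$ is immediate. For $d\ge1$,
$$\phi_d'(v)=\frac{N-d}2-\frac d{2(e^v-1)}.$$
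The lower bound follows from $\phi_d'\le(N-d)/2$ and $v_d\ge d/N$. For the upper bound, use $e^v-1\ge v$ and integrate from $d/(N-d)\ge v_d$. For $y\ge1$, this gives
$$\phi_d\Big(\frac{yd}{N-d}\Big)\ge\frac d2f(y)\ge\frac d2(\sqrt y-1)^2 .$$
It remains to take $\sqrt y=1+\sqrt{2\Delta/d}$. □

*Proof of Lemma 7.1.* We drop the index $I$. Put
$$v=\frac{K'}Kpen(m)+\zeta,\qquad c=\frac{\langle\boldsymbol\epsilon,\mathbf h\rangle}{\|\boldsymbol\epsilon\|^2},\qquad Q=\frac{\sigma}{\|\boldsymbol\epsilon\|^2}=1+2c+\rho .$$
We have $\Pi_m^\perp\mathbf h=\Pi_m^\perp\boldsymbol\mu$ and $V_m\le v$. Hence
$$1+2\kappa c+\kappa^2\rho\ge e^{-v}\ge1-v\qquad\text{for }\kappa\in\{1,1/2,-1\}.$$
These three values of $\kappa$ respectively give
$$Q\ge e^{-v},\qquad1+\rho/2\le Q+2v,\qquad Q\le1+2\rho+v .$$
By the first inequality, $Q+2v\le Q(1+2ve^v)\le Qe^{3v}$. Therefore
$$\max\{-v,\ \log(1+\rho/2)-3v\}\le\log Q\le\log(1+2\rho)+v .$$
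The right-hand side gives the upper bound on $G$. The inequality $\log Q\ge-v$ gives $G\ge(1-K'/K)pen(m)+\zeta$, and so $v\le LG$. It follows that $\log(1+\rho/2)\le G+3v\le LG$ and $|\log Q|\le LG$. Finally,
$$\psi(\log(\sigma/s))=\psi(\log Q+\log w)\le4|\log Q|+4\zeta\le LG .\qquad\square$$

*Proof of Lemma 7.2.* We start with a deviation bound that is uniform in the mean. Let $k\ge N$, $g\sim\mathcal N(0,I_k)$ and $\mu\in\mathbb R^k$. Let $\Pi^\perp$ be an orthogonal projector of rank $k-d$, with $d<N$. We claim that
$$\mathbb P\big[\|\Pi^\perp(g+\mu)\|^2\le e^{-v}\|g\|^2\big]\le e^{-\phi_d(v)}\qquad(v\ge v_d,\ v>0).\tag{16}$$
Put $a=1-e^{-v}$, $z=d/(Na)\in[0,1]$ and $\lambda=(1-z)e^v$. A Gaussian integration gives
$$\mathbb E\exp\Big[\frac\lambda2\big(e^{-v}\|g\|^2-\|\Pi^\perp(g+\mu)\|^2\big)\Big]=z^{-d/2}(1+\lambda a)^{-(k-d)/2}\exp\Big[-\frac{\lambda z\|\Pi^\perp\mu\|^2}{2(1+\lambda a)}\Big],$$
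where $z^{-d/2}=1$ if $d=0$. The last factor is at most one, and $1+\lambda a=e^{v-v_d}$. Markov's inequality proves (16).

Next, let $u=u(d,\Delta)$ and $v=K'u+y$ with $y>0$, where $N-d\ge\delta n$. Since $(e^x-1)/x$ increases, we have for $u<x\le v$
$$\phi_d'(x)\ge\frac{N-d}2\Big(1-\frac{v_d}x\Big)\ge\frac{\delta n}2\cdot\frac{x-u}v .$$
Integrate this from $u$ to $v$, and set $c=\delta(1-1/K')^2/4$. As $nu\ge d$, we obtain
$$\phi_d(v)\ge\Delta+cnv\ge\Delta+cd+cny .$$
We apply (16) conditionally on $\mathbf X_{<i}$, and sum over $\kappa$ and $m$ by means of (2):
$$\mathbb P\Big[\max_{m\in\mathcal M_i}(V_{m,I}-K'u(m))>y\ \Big|\ \mathbf X_{<i}\Big]\le\frac{3e^{-cny}}{1-e^{-c}} .$$

The variable $w_I$ is independent of $\mathbf X_{<i}$. Chernoff's bound gives $\mathbb P[f(w_I)>y]\le2e^{-Ny/2}$, and $\psi(\log w)\le3f(w)$ for all $w>0$. Thus, for $L$ large enough,
$$\mathbb E[e^{n\zeta_{i,I}/L}\mid\mathbf X_{<i}]\le e .$$
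Since $\zeta_{i,I}$ is a function of the first $i$ columns of $\mathbf X$, successive conditionings give $\mathbb E\exp(n\sum_i\zeta_{i,I}/L)\le e^p$. Markov's inequality and $|\mathcal I|\le e^{n\omega}$ complete the proof. □

*Proof of Lemma 7.3.* Let $\Gamma$ be a $k\times j$ standard Gaussian matrix with $j\le k$. For $y\ge1$, the smallest eigenvalue of $\Gamma^*\Gamma$ satisfies
$$\mathbb P[\varphi_{\min}(\Gamma^*\Gamma)\le k/y]\le\Big(\frac{ek}{(k-j+1)\sqrt y}\Big)^{k-j+1}.$$
For $j\ge2$, this is a bound of Chen and Dongarra [6], in the form of [12, Prop. A.3]. For $j=1$, it follows from Chernoff's bound.

Fix $I$ and a support $m$ of size $d$, and put $\nu=\delta n\vee3$. Each inequality in (7) compares a variance with an empirical squared norm, over a Gaussian space of dimension $j\le d+1$. This space is spanned by $X_m$ and $X_i$ in the first case, and by $X_m$ and $\mu$ in the second. Here $k=|I|\le n$ and $k-j+1\ge N-d\ge\nu$.

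Let $y\ge e^3/\delta^2$. With $y$ in place of $U_i$, each inequality fails for some $t'$ with probability at most
$$\Big(\frac{e^2}{\delta^2ye^{b(m)}}\Big)^{(N-d)/2}\le e^{-\Delta(m)}\Big(\frac{e^3}{\delta^2y}\Big)^{\nu/2}.$$
This is where the variance correction is used.

The last requirement on $U_i$ is void if $l(t,t_{i,m_i^*})=0$. Otherwise it bounds a ratio $\chi/\chi'$ of independent $\chi^2(k)$ variables, and
$$\mathbb P[\chi>y\chi']\le\mathbb E[e^{(\chi-y\chi')/4}]\le(4/y)^{k/2}.$$
By (2) and a union bound,
$$\mathbb P[U_i>y]\le2^n(2n+1)\Big(\frac{e^3}{\delta^2y}\Big)^{\nu/2}\le\Big(\frac{A_0}y\Big)^{\nu/2},\qquad A_0=\frac{36^{1/\delta}e^3}{\delta^2}.$$
Since $\nu\ge3$, integration gives, for $A\ge A_0$,
$$\mathbb E[R_i]\le3A_0(A_0/A)^{\nu/2-1}\le3A_0(A_0/A)^{\delta n/6}.$$
For $A$ large enough, this is at most $e^{-2n}$ for all $n$. □

## 8. Proofs of the minimax bounds and of sharpness

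### 8.1. Main lemma

The following lemma is a blockwise application of Fano's inequality.

**Lemma 8.1.** *Let $v\in\mathbb R^{k\ell}$ consist of $k$ independent blocks, each uniform on the $2\ell$ signed coordinate vectors of $\mathbb R^\ell$. Given $v$, we observe $n$ independent copies of $(Z,\gamma\langle v,Z\rangle+\epsilon)$, where $(Z,\epsilon)$ is standard Gaussian and $\gamma>0$ is defined by*
$$n\log(1+k\gamma^2)=\frac k2\log(2\ell).$$
*Then every estimator $\widehat t$, possibly randomized, satisfies*
$$\mathbb E\log(1+\|\widehat t-\gamma v\|^2)\ge\frac{k\log(2\ell)}{40n}.$$

*Proof.* Each response has variance $1+k\gamma^2$. The mutual information between $v$ and the data is therefore at most $\frac n2\log(1+k\gamma^2)=\frac k4\log(2\ell)$.

Round each block of $\widehat t/\gamma$ to a nearest signed coordinate vector, and let $\alpha$ be the proportion of wrong blocks. The blocks of $v$ are independent, so their mutual informations with the data add up to at most that of $v$. Fano's inequality and the concavity of the binary entropy $h_2$ give
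$$\tfrac34\log(2\ell)\le h_2(\mathbb E\alpha)+\mathbb E\alpha\cdot\log(2\ell).$$
As $h_2(1/10)<0.65\log2$, this forces $\mathbb E\alpha\ge1/10$.

Each wrong block contributes at least $\gamma^2/2$ to $\|\widehat t-\gamma v\|^2$. By concavity, $\log(1+\alpha k\gamma^2/2)\ge\frac\alpha2\log(1+k\gamma^2)$. Taking expectations concludes the proof. □

We use the lemma as follows. Some variables, called *sources*, are independent standard Gaussian. Every other variable is a regression on sources that precede it, with a known noise variance and a prior that is independent of the other rows.

Fix such a variable $X_i$, and reveal the coefficients of all the other rows. Given the sources of row $i$, the remaining columns and the revealed coefficients are then only an external randomization. Moreover, $l_i(t_i,\widehat t_i)$ can only decrease when $X_{<i}\widehat t_i$ is replaced by its $L^2$ projection on these sources. This projection is computable from $\widehat t_i$ and the revealed coefficients. Hence the lemma applies to the $i$-th term on the right-hand side of (1), and the resulting bounds add up.

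### 8.2. Adaptive banding

*Proof of Proposition 5.1.* The upper bound follows from (6) and Remark 4.3. By Proposition 4.4, it suffices to prove a lower bound of order $\sum_ik_i/n$ without corruption.

Declare each index a source with probability $1/2$, independently. For a non-source $i$, let $k_i'$ be the number of sources in $\{i-k_i,\dots,i-1\}$. The sum of the $k_i'$ has expectation $\sum_ik_i/4$, so we can fix the sources in such a way that it is at least this large.

Draw the corresponding entries of $T$ uniformly in $\{0,r\}$, and set the other entries below the diagonal to zero. Take a row with $k_i'\ge1$, center its coefficients, and divide by $\sqrt{s_i}$. This gives the setting of Lemma 8.1 with $k=k_i'$, $\ell=1$ and $\gamma=r/(2\sqrt{s_i})$. The class puts no constraint on $s_i$, so we choose it to obtain the required value of $\gamma$. The risk is then at least $L\sum_ik_i'/n$. □

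### 8.3. Complete graph selection

*Proof of Proposition 5.2.* For $|m_i|\le k$, we have $pen_i(m_i)\le L_{K,\delta}\,k\log(ep/k)/n$. The upper bound thus follows from (6).

For the lower bound, take the first $p_0=\lfloor p/2\rfloor$ variables as sources, and set $S=I_p$. Put $k'=k\wedge p_0\ge k/2$ and $\ell=\lfloor p_0/k'\rfloor$. Since $2\ell\ge2\vee\frac p{3k}$, we have $\log(2\ell)\ge L\log(ep/k)$. Apply Lemma 8.1 with $(k',\ell)$ to each of the $p-p_0$ other rows. This gives the term $Lpk\log(ep/k)/n$, and Proposition 4.4 gives the other one. □

### 8.4. Proof of Proposition 4.2

Let $M=\lfloor e^\Delta\rfloor$, and split $\{1,\dots,Md\}$ into $M$ blocks of size $d$. For $i>Md$, let $\mathcal M_i$ consist of these blocks and of the empty set. For $i\le Md$, let $\mathcal M_i=\{\emptyset\}$. We take the product collection. Clearly, $\mathcal R(I_p)=p/n$.

Fix $i>Md$. Let $\Pi_j$ be the projector on the span of the columns in the $j$-th block, and set
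$$V_j=\log\big(\|\mathbf X_i\|^2/\|\Pi_j^\perp\mathbf X_i\|^2\big).$$
When $\Omega=I_p$, the variables $e^{-V_j}$ are independent with distribution $\mathrm{Beta}((n-d)/2,d/2)$. By Stirling's formula, the density of $V_j$ at $v\ge v_d$ is at least
$$L\sqrt{\frac{d(n-d)}n}\ \frac{e^{-\phi_d(v)}}{1-e^{-v}}\ \ge\ L\sqrt{\delta d}\ \frac{e^{-\phi_d(v)}}v .$$
Write $u=u(d,\Delta)$. If $Ku\ge v_d$, we integrate over $[Ku,u]$, where $\phi_d\le\Delta$. Otherwise we integrate over $[v_d,v_d(1+d^{-1/2})]$. On that interval $\phi_d\le1/4$, because $\phi_d'(v_d)=0$ and $\phi_d''(v)\le d/(2v^2)$. In both cases,
$$\mathbb P[V_j>Ku]\ge L_{K,\delta}\,e^{-\Delta}.$$
As $M\ge e^\Delta/2$, with probability at least $L_{K,\delta}$ the procedure selects a block $j$ such that $V_j>Ku$.

The $V_j$ depend only on the direction of $\mathbf X_i$ and on the column spaces of the blocks. By rotational invariance, these are independent of $\|\mathbf X_i\|$ and of the Gram matrices of the blocks. The expected operator norm of an $n\times d$ standard Gaussian matrix is at most $2\sqrt n$. Thus, with conditional probability at least $L$, we have $\|\mathbf X_i\|^2\ge n/4$ and the selected Gram matrix has norm at most $16n$. Then
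$$l_i(0,\widetilde t_i)=\|\widetilde t_i\|^2\ge(1-e^{-Ku})/64 .$$
By (3), $u\ge(d+\Delta)/n$. We conclude by (1), since at least $p/2$ indices satisfy $i>Md$. □

### 8.5. Proof of Proposition 4.3

Let $X_1=\tau\epsilon_1$ and $X_j=X_1+\epsilon_j$ for $j\ge2$, where the $\epsilon_j$ are independent standard Gaussian. This distribution belongs to $\mathcal U_1[1,p]$. Let $z_j$ be the projection of $\boldsymbol\epsilon_j$ on the orthogonal complement of $\boldsymbol\epsilon_1$. Given $\boldsymbol\epsilon_1$, the vectors $z_2,\dots,z_p$ are independent standard Gaussian in dimension $n-1$.

Fix $i>p/2$ and let $\tau\to\infty$. The residual sum of squares of the empty support diverges. For $2\le j<i$, that of $\{j\}$ converges to $\|z_i-z_j\|^2$. The variance estimate $\widehat s_i$ of ChoSelect therefore satisfies
$$\limsup_{\tau\to\infty}\widehat s_i\le\min_{2\le j<i}\|z_i-z_j\|^2/n .$$
With probability at least $1/2$, $\|z_i\|^2\le2n$. For $a\le1$, the ball of center $z_i$ and radius $\sqrt{an}$ contains a cube of side $2\sqrt a$. On this ball the Gaussian density is then at least $(2\pi)^{-(n-1)/2}e^{-3n}$. The ball thus has probability at least $(ca)^{(n-1)/2}$, for a universal $c>0$.

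Choose $a=c^{-1}(p/4)^{-2/(n-1)}$, which is at most $1/4$ when $\log p\ge L'n$. There are at least $p/4$ indices $j$, so the minimum above is at most $a$ with probability at least $(1-e^{-1})/2$. Since $f(1/a)\ge1/(4a)$, Fatou's lemma and (1) give the result. □

### 8.6. Proof of Proposition 4.4

For $0\le a\le1$,
$$\inf_{s'>0}\Big[f\Big(\frac1{s'}\Big)+f\Big(\frac{1+a}{s'}\Big)\Big]=\log\frac{(1+a/2)^2}{1+a}\ge La^2.\tag{17}$$
Besides, the Kullback divergence of $\mathcal N(0,1+a)$ from $\mathcal N(0,1)$ is at most $a^2/4$.

Take first $a=n^{-1/2}$ and $T=I_p$, and draw the $s_i$ independently and uniformly in $\{1,1+a\}$. By Pinsker's inequality, the two possible distributions of a column are within total variation distance $1/2$. By (17), each term of (1) has Bayes risk at least $L/n$. This gives the bound $Lp/n$.

Now take $a=o/n>0$, and consider the covariances $I_p$ and $\mathrm{diag}(1+a,1,\dots,1)$. Their distributions are within total variation distance $a/2$. We can therefore couple the two samples so that they differ in at most $o$ rows with probability at least $1/2$. On this event, the adversary replaces the first sample by the second, and it leaves the second unchanged. By (17), one of the two risks is at least $L(o/n)^2$.

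Assume finally that $k+2o>n$. Partition the observations into sets $I_0,I_1,I_2$ with $|I_0|<k$ and $|I_1|\vee|I_2|\le o$. Let all variables be independent standard Gaussian, except for $X_{k+1}=X_{\le k}t+\epsilon$, where $\epsilon\sim\mathcal N(0,1)$ and $t\sim\mathcal N(0,\tau^2I_k)$.

Let $\Pi$ be the projector on the kernel of the matrix $\mathbf X_{\le k}$ restricted to the rows in $I_0$. Its rank is at least one. Set $t'=t-2\Pi t$. By rotational invariance, $t'$ has the same distribution as $t$ and is also independent of the design and of the noise.

Use the responses $\mathbf X_{\le k}t+\boldsymbol\epsilon$ on $I_0\cup I_1$, and $\mathbf X_{\le k}t'+\boldsymbol\epsilon$ on $I_2$. The two formulas agree on $I_0$. The resulting data are thus an $o$-corruption both of a sample with parameter $t$ and of a sample with parameter $t'$. Any estimate is at distance at least $\|\Pi t\|$ from one of these two parameters. By (1), the minimax risk is at least
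$$\tfrac14\,\mathbb E\log(1+\|\Pi t\|^2),$$
which tends to infinity with $\tau$. □
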